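\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hM}{\widehat M}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\Step}[2]{\smallskip\noindent\textsc{Step #1} (\emph{#2}).}

\title{A note on the shape of the invariant measure of a strongly confluent $\R^d$-valued diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the invariant distribution of a Stochastic Differential Equation with Lipschitz continuous, strongly confluent coefficients can look like when the noise is degenerate. Although solutions come together exponentially fast, its support need not be contractible. The closed smooth manifolds which occur as supports are exactly the $2$-connected ones (up to homeomorphism in dimension $4$, up to diffeomorphism otherwise). On the other hand, the distribution is never fractal: it is always rectifiable, of integer dimension. This follows from a constant rank theorem on Wiener space which extends the Bouleau--Hirsch criterion.
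\end{abstract}

\section{Introduction}

This note deals with the geometry of the invariant distribution of a Stochastic Differential Equation (SDE) whose solutions approach one another exponentially fast in mean square. Chassagneux and Pag\`es \cite{CP} bound the Wasserstein distance between this distribution and the empirical measure, and some of their bounds require no ellipticity. Rates of this kind have since been developed further in \cite{SWWZ,PP}. When the noise is degenerate, such results leave open what the limit itself looks like. For a linear equation with additive noise, it is a Gaussian measure on an affine subspace. For a contracting random recursion in discrete time, it may be the Cantor measure. Our question is which shapes are possible for a diffusion.

Let $W$ be a $q$-dimensional Brownian motion and let $(B,\Sigma):\R^d\to\R^d\times\mathcal M_{d,q}(\R)$. We study
\begin{equation}\label{sde}
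dX_t=B(X_t)\,dt+\Sigma(X_t)\,dW_t
\end{equation}
under the two assumptions of \cite{CP}: for some $L,\alpha>0$ and all $x,y\in\R^d$,
\begin{align*}
(HL):&\quad |B(x)-B(y)|+\|\Sigma(x)-\Sigma(y)\|_F\le L|x-y|,\\
(HC):&\quad 2(B(x)-B(y)\,|\,x-y)+\|\Sigma(x)-\Sigma(y)\|_F^2\le-\alpha|x-y|^2 .
\end{align*}
The solution started at $x$ is denoted by $X^x$, and is taken jointly continuous in $(t,x)$. The following standard facts are proved in the appendix.

\begin{Lemma}\label{le basic}
Under $(HL)$ and $(HC)$,
\begin{equation}\label{contr}
\|X^x_t-X^y_t\|_2\le e^{-\alpha t/2}|x-y| .
\end{equation}
There is a unique invariant distribution $\hmu$. It has a second moment, and $X^x_t$ converges in law to $\hmu$ for every $x$. Its support $S$ is invariant: almost surely, $X^x_t\in S$ for all $t\ge0$ and all $x\in S$.
\end{Lemma}

Recall that a space is \emph{$2$-connected} if it is path connected and its homotopy groups $\pi_1$ and $\pi_2$ vanish. Our answer consists of two Theorems. The first one is topological.

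\begin{Theorem}\label{th top}
\leavevmode
\begin{enumerate}[i)]
\item Assume $(HL)$ and $(HC)$. If $S$ is a compact Lipschitz neighbourhood retract, for instance a compact smooth submanifold with or without boundary, then $S$ is $2$-connected.
\item Conversely, let $M$ be a compact $2$-connected smooth manifold of dimension $n$. Assume that $M$ is closed and $n\ne4$, or that $M$ has a boundary and $n\ge6$. Then, for some $d$ and $q$, there are a smooth embedding $\iota:M\to\R^d$ and $C^\infty$ coefficients satisfying $(HL)$ and $(HC)$, with $\Sigma$ bounded, such that
\[
S=\iota(M).
\]
When $M$ is closed, $\hmu$ can be taken to be the image under $\iota$ of any prescribed probability measure with a smooth positive density.
\end{enumerate}
\end{Theorem}

The second one concerns the small scale structure of $\hmu$, and requires nothing of $S$.

\begin{Theorem}\label{th dim}
Assume $(HL)$ and $(HC)$. There is an integer $k\in\{0,\dots,d\}$ with the following properties.
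\begin{enumerate}[i)]
\item The Malliavin matrix of the stationary solution, seen as a functional of the whole past of the noise, has rank $k$ almost surely.
\item The measure $\hmu$ is carried by a countably $k$-rectifiable set and is absolutely continuous with respect to the Hausdorff measure $\mathcal H^k$. In particular,
\begin{equation}\label{density}
\lim_{\rho\to0}\rho^{-k}\,\hmu\big(\mathcal B(x,\rho)\big)\ \text{ exists in $(0,+\infty)$ for $\hmu$-a.e.\ $x$,}
\end{equation}
and $\hmu$ is either absolutely continuous ($k=d$) or singular ($k<d$) with respect to Lebesgue measure.
\end{enumerate}
\end{Theorem}

\begin{Remark}
$(a)$ No strongly confluent diffusion has a circle, a torus, $\Sp^2$ or $\mathbb{CP}^m$ as a smooth support. The spheres $\Sp^n$ with $n\ge3$, the groups $SU(m)$, the spaces $\mathbb{HP}^m$ and all exotic spheres of dimension at least $7$ do occur. So does the homotopy type of every finite $2$-connected complex: apply ii) to a smooth regular neighbourhood of the complex in $\R^n$, $n\ge6$.

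$(b)$ A closed $2$-connected $4$-manifold is homeomorphic to $\Sp^4$ \cite{Fr}, and $\Sp^4$ occurs, see Remark~\ref{re sphere}. The only closed smooth manifolds left undecided are therefore the exotic $4$-spheres, if there are any. Our construction gives no bound on $d$.

$(c)$ Theorem~\ref{th dim} fails for jump noise. The process which jumps from $x$ to $x/3$ and to $(x+2)/3$, each at rate $1$, satisfies \eqref{contr} and leaves the Cantor measure invariant.
\end{Remark}

Theorem~\ref{th top} is proved in Section~\ref{se top}, see Propositions~\ref{pr obstruction} and~\ref{pr real}. Theorem~\ref{th dim} is proved in Section~\ref{se dim}, see Propositions~\ref{pr rank} and~\ref{pr stat}.

\medskip
For smooth stochastic flows on compact manifolds, the obstruction in Theorem~\ref{th top}~i) is due to Elworthy and Rosenberg \cite{ER}, who showed that moment stability forces homotopy and homology groups to vanish. We only adapt it to Lipschitz coefficients. The new part is the converse ii), of which we know no earlier version, even for flows on abstract manifolds. Its closest relative is the theorem of White \cite{Wh} that the identity of a closed $2$-connected manifold is homotopic to maps of arbitrarily small energy. Here we need a time homogeneous flow of diffeomorphisms which satisfies a pointwise Euclidean inequality. We obtain it by adding a small noise to a gradient-like flow, and we analyse it with an exponential weight reminiscent of Witten's deformation \cite{Wi}.

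Theorem~\ref{th dim} is closest to the criterion of Bouleau and Hirsch \cite{BH}, recently extended to all Dirichlet structures in \cite{EM}, which covers Malliavin matrices of full rank. In discrete time, Mokkadem \cite{Mok} deals with degenerate \emph{polynomial} recursions by working on an algebraic variety which carries the stationary law, see also \cite{BFS}. Under $(HL)$, neither algebraic geometry nor Lie brackets are available. We use instead the homotopy formula of geometric measure theory, together with hypercontractivity.

Section~\ref{se prelim} constructs stable flows on manifolds and shows how to extend confluent coefficients. Section~\ref{se top} treats the topology of $S$, and Section~\ref{se dim} the dimension of $\hmu$. Routine proofs are postponed to the appendix.

\paragraph{Notations}
$\bullet$ $(\cdot\,|\,\cdot)$ and $|\cdot|$ are the inner product and norm of a Euclidean or Hilbert space, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_p$ the norm of $L^p(\P)$. Open balls are written $\mathcal B(x,\rho)$.

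$\bullet$ A \emph{closed} manifold is compact without boundary. A \emph{Lipschitz neighbourhood retract} is a subset of $\R^d$ onto which one of its neighbourhoods retracts by a Lipschitz map. A \emph{countably $k$-rectifiable} set is a countable union of Lipschitz images of $\R^k$.

$\bullet$ $C$ is a finite constant which may change from line to line.

\section{About stable flows and preliminary extension results}\label{se prelim}

Let $M$ be a compact connected smooth manifold of dimension $n\ge1$. We set $\hM=M$ if $M$ is closed, and otherwise let $\hM\supset M$ be the double of $M$. A \emph{Morse function} on $M$ is required to be constant, maximal and without critical points on $\partial M$.

The idea of our first result is the following. Near a critical point with $j$ unstable directions of rate $1$, tangent vectors grow like $e^t$, but a noisy particle stays there until time $t$ only with probability of order $e^{-jt}$. The $p$-th moment should thus decay when $j>p$.

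\begin{Proposition}\label{pr flow}
Let $p\ge1$ and assume that $M$ has a Morse function $f$ with no critical point of index in $[1,p]$. Then there are $\varepsilon,\delta>0$ and smooth vector fields $A_0,\dots,A_q$ on $\hM$ such that:
\begin{enumerate}[(a)]
\item $A_1,\dots,A_q$ span the tangent space at each interior point of $M$ and vanish elsewhere, and $A_0$ points strictly inward along $\partial M$;
\item the flow $(\psi_t)$ of the Stratonovich equation
\[
d\xi_t=A_0(\xi_t)\,dt+\sqrt{2\varepsilon}\,\sum_{i=1}^qA_i(\xi_t)\circ dW^i_t
\]
maps $M$ into itself and, for a Riemannian metric on $\hM$,
\begin{equation}\label{stable}
\E\,|T\psi_t\,v|^p\le Ce^{-\delta t}|v|^p,\qquad v\in TM,\ t\ge0 .
\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
\Step{1}{The vector fields} Fix $\delta\in(0,1)$ so small that
\begin{equation}\label{delta}
n\delta-p\le-\delta\quad\text{and}\quad n\delta+p(1+\delta)-(\lfloor p\rfloor+1)\le-\delta .
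\end{equation}
By the Morse lemma and a rescaling, around a critical point $c$ of index $j$ there are coordinates $(y,z)\in\R^{n-j}\times\R^j$ in which
\[
f=f(c)+\tfrac\delta2|y|^2-\tfrac12|z|^2 .
\]
Take small coordinate balls $N_c$ with disjoint closures, and a metric which is Euclidean on each of them. Let $A_1,\dots,A_n$ be the coordinate fields near each $\overline{N_c}$, cut off inside the charts. Let $A_{n+1},\dots,A_q$ be a family spanning $T\hM$, multiplied by a smooth function whose zero set is $\bigcup_c\overline{N_c}\cup(\hM\setminus\operatorname{int}M)$. Put $\Gamma=\sum_{i\ge1}(A_if)^2$.

On $N_c$, the field $A=(-y,(1+\delta)z)$ satisfies
\[
Af+\Gamma=-\delta(1-\delta)|y|^2-\delta|z|^2 .
\]
Away from the critical points, the field $A=-(1+\Gamma)\nabla f/|\nabla f|^2$ satisfies $Af+\Gamma=-1$. We glue these fields by a partition of unity and then shrink the balls $N_c$. This gives a field $A_0$, equal to $(-y,(1+\delta)z)$ on each $N_c$, and a constant $c_0>0$ such that
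\begin{equation}\label{eikonal}
A_0f+\Gamma\le0\ \text{ on }M,\qquad A_0f+\Gamma\le-c_0\ \text{ on }M\setminus\textstyle\bigcup_cN_c .
\end{equation}
Extend $A_0$ smoothly to $\hM$. Since $A_0f<0$ on $\partial M$, claim $(a)$ holds. No solution of a controlled equation $\dot\xi=A_0(\xi)+\sum u_iA_i(\xi)$ can leave $M$. By the support theorem \cite{SV} and the continuity of the flow, almost surely $\psi_t(M)\subset M$ for all $t$.

\Step{2}{A Lyapunov function on the tangent bundle} Let $\tilde A_i$ be the lift of $A_i$ to $T\hM$, that is, the generator of the differential of its flow. For $v\ne0$, the process $T\psi_tv$ never vanishes, and its generator is $\tilde{\mathcal A}=\tilde A_0+\varepsilon\sum_{i\ge1}\tilde A_i^2$. For $v\in T_xM\setminus\{0\}$, set
\[
\ell(v)=|v|^p,\qquad U(v)=e^{f(x)/\varepsilon}\,\ell(v).
\]
The Leibniz rule gives
\begin{equation}\label{lyap}
\frac{\tilde{\mathcal A}U}{U}=\frac{A_0f+\Gamma}{\varepsilon}+\sum_{i\ge1}A_i^2f+\frac{\tilde A_0\ell}{\ell}
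+\sum_{i\ge1}\frac{2(A_if)\,\tilde A_i\ell+\varepsilon\tilde A_i^2\ell}{\ell}.
\end{equation}

\noindent$\blacktriangleright$ \emph{Outside the balls $N_c$.} The ratios involving $\ell$ are continuous and homogeneous of degree $0$ in $v$, hence bounded. By \eqref{eikonal}, the right-hand side of \eqref{lyap} is at most $-c_0/\varepsilon+C$ for $\varepsilon\le1$. We fix $\varepsilon$ so that this is at most $-\delta$.

\noindent$\blacktriangleright$ \emph{In a ball $N_c$ of index $j$.} The first term is nonpositive. The fields $A_i$, $i\ge1$, are constant there, so $\tilde A_i\ell=0$ and the last sum vanishes. Moreover $\sum_iA_i^2f=\delta(n-j)-j$. If $j=0$, then $\tilde A_0\ell=-p\,\ell$. Otherwise $j\ge\lfloor p\rfloor+1$ and $\tilde A_0\ell\le p(1+\delta)\ell$. In both cases \eqref{delta} bounds \eqref{lyap} by $-\delta$.

\Step{3}{Conclusion} The process $e^{\delta t}U(T\psi_tv)$ is a nonnegative local supermartingale, hence a supermartingale. This gives \eqref{stable} with $C=\exp((\max f-\min f)/\varepsilon)$.
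\end{proof}

The next Lemma shows that it is enough to check $(HC)$ on the intended support.

\begin{Lemma}\label{le ext}
Let $\iota:\hM\to\R^d$ be a smooth embedding and $K=\iota(M)$. Let $B,\Sigma$ be smooth on $\iota(\hM)$ and satisfy the inequality $(HC)$ for $x,y\in K$. Then their restrictions to $K$ extend to $C^\infty$ coefficients on $\R^d$ which satisfy $(HL)$ and $(HC)$, possibly with another $\alpha>0$, and with $\Sigma$ bounded.
\end{Lemma}

\begin{proof}
For $\eta>0$, set $\Theta(x)=(x+\eta B(x),\sqrt\eta\,\Sigma(x))$. Then
\begin{multline*}
|\Theta(x)-\Theta(y)|^2=|x-y|^2+\eta^2|B(x)-B(y)|^2\\
+\eta\Big(2(B(x)-B(y)\,|\,x-y)+\|\Sigma(x)-\Sigma(y)\|_F^2\Big).
\end{multline*}
Thus, for small $\eta$, the map $\Theta$ is $\lambda$-Lipschitz on $K$ with $\lambda<1$. The same identity shows that any extension of $\Theta|_K$ to $\R^d$ with Lipschitz constant less than $1$ defines coefficients satisfying $(HL)$ and $(HC)$. We construct a smooth one.

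Let $\Theta_1$ be the composition of $\Theta$ with the nearest point projection onto $\iota(\hM)$. It is smooth near $K$, it is $\lambda$-Lipschitz on $K$, and its differential has operator norm at most $\lambda$ at the points of $K$. Given $\lambda'\in(\lambda,1)$, it is therefore $\lambda'$-Lipschitz on an open neighbourhood $N$ of $K$. Indeed, pairs violating this bound would otherwise accumulate at some $(x,y)\in K^2$. This contradicts the Lipschitz bound on $K$ if $x\ne y$, and the bound on the differential if $x=y$.

By Kirszbraun's theorem \cite[2.10.43]{Fe}, $\Theta_1|_N$ has a $\lambda'$-Lipschitz extension $\Theta_2$ to $\R^d$. Let $\Theta_3$ be a mollification of $\Theta_2$, and let $\zeta\in C_c^\infty(N)$ equal $1$ on $K$. As the mollification radius goes to $0$, $\zeta(\Theta_2-\Theta_3)$ goes to $0$ in $C^1$. Hence $\Theta_3+\zeta(\Theta_2-\Theta_3)$ is a suitable extension.

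Finally, we compose each entry of $\Sigma$ with a smooth bounded $1$-Lipschitz function equal to the identity on a large interval. This preserves $(HL)$, $(HC)$ and the values on $K$.
\end{proof}

We will also use an elementary criterion for weak differentiability.

\begin{Lemma}\label{le fatou}
Let $p>1$, let $u$ be a continuous random field on an open subset of $\R^m$, let $N$ be a relatively compact open subset of its domain, and let $e\in\R^m$. If $\E\int_N|u(\cdot+se)-u|^p\le\kappa|s|^p$ for small $s$, then a.s.\ $u$ has a weak derivative $\partial_eu\in L^p(N)$, and $\E\int_N|\partial_eu|^p\le\kappa$.
\end{Lemma}

\begin{proof}
By Fatou's lemma, the lower limit of $s^{-p}\int_N|u(\cdot+se)-u|^p$ along $s=1/l$ has expectation at most $\kappa$. When it is finite, a subsequence of difference quotients realising it converges weakly in $L^p(N)$. The limit is $\partial_eu$, and the norm is weakly lower semicontinuous.
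\end{proof}

\section{Topology of the support}\label{se top}

We begin with the obstruction. The averaging argument in Step 2 below goes back to Schoen and Uhlenbeck \cite{SU}.

\begin{Proposition}\label{pr obstruction}
Assume $(HL)$ and $(HC)$. If $S$ is a compact Lipschitz neighbourhood retract, then it is $2$-connected.
\end{Proposition}

\begin{proof}
Let $\mathfrak r$ be a Lipschitz retraction of $\{\operatorname{dist}(\cdot,S)<r_0\}$ onto $S$. Given $x,y\in S$, Lemma~\ref{le basic} provides paths in $S$ from $x$ and $y$ to two points at distance less than $r_0$. Retracting the segment between these points shows that $S$ is path connected.

\Step{1}{Representatives with small energy} Let $j\in\{1,2\}$ and let $a:\Sp^j\to S$ be continuous. After smoothing and retracting, we may assume that $a$ is Lipschitz. By Lemma~\ref{le basic}, the map $b(\xi)=X_t^{a(\xi)}$ is a.s.\ homotopic to $a$ in $S$. By \eqref{contr} and Lemma~\ref{le fatou}, applied in finitely many charts,
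\[
\E\int_{\Sp^j}|\nabla b|^2\le Ce^{-\alpha t}.
\]
For each $\eta>0$, the map $a$ is therefore homotopic to a continuous map $b:\Sp^j\to S$ of class $W^{1,2}$ with $\int|\nabla b|^2\le\eta$.

\Step{2}{Conclusion} For $0<\rho\le\pi$, let $b_\rho(\xi)$ be the mean of $b$ over the spherical cap $\mathcal C(\xi,\rho)$ with centre $\xi$ and radius $\rho$, and set $b_0=b$. This is a homotopy in $\R^d$ from $b$ to the constant $b_\pi$. By the Poincar\'e inequality (on the cap if $\rho\le\pi/2$, on the sphere otherwise),
\[
\operatorname{dist}(b_\rho(\xi),S)^2\le\frac1{\operatorname{vol}\mathcal C(\xi,\rho)}\int_{\mathcal C(\xi,\rho)}|b-b_\rho(\xi)|^2\le C\rho^{2-j}\eta\le C\eta ,
\]
since $j\le2$. For small $\eta$, $\mathfrak r\circ b_\rho$ is a homotopy in $S$ from $b$ to a constant.
\end{proof}

For the converse, the asymptotic estimate \eqref{stable} has to be turned into the pointwise Euclidean inequality $(HC)$. We do so by representing each point by its random trajectory.

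\begin{Proposition}\label{pr real}
Let $M$ be a compact connected smooth manifold which has a Morse function without critical points of index $1$ or $2$. Then the conclusion of Theorem~\ref{th top}~ii) holds for $M$.
\end{Proposition}

\begin{proof}
Take the flow of Proposition~\ref{pr flow} with $p=2$, defined on the Wiener space $\Omega$. Let $\mathcal A=A_0+\varepsilon\sum_{i\ge1}A_i^2$ be its generator. Let $\mathcal A^{(2)}$ and $P^{(2)}_t$ be the generator and the semigroup of the two-point motion $(\psi_t(x),\psi_t(y))$. For a smooth map $\phi$ from $\hM$ to a Hilbert space, put
\begin{align*}
\mathcal Q[\phi](x,y)&:=\mathcal A^{(2)}|\phi(x)-\phi(y)|^2\\
&\phantom{:}=2\big(\mathcal A\phi(x)-\mathcal A\phi(y)\,\big|\,\phi(x)-\phi(y)\big)+2\varepsilon\sum_{i\ge1}|A_i\phi(x)-A_i\phi(y)|^2 .
\end{align*}

\Step{1}{A map into a Hilbert space} Fix a smooth embedding $\iota_0:\hM\to\R^{d_0}$ and set $\Delta(x,y)=|\iota_0(x)-\iota_0(y)|^2$. Two points $x,y\in M$ are joined by a smooth path in $M$ of length at most $C\Delta(x,y)^{1/2}$. Integrating \eqref{stable} along it, Minkowski's inequality gives $P_t^{(2)}\Delta\le Ce^{-\delta t}\Delta$ on $M\times M$. Choose $T$ with $Ce^{-\delta T}\le\frac12$ and define
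\[
\phi:\hM\to\mathcal K:=L^2([0,T]\times\Omega;\R^{d_0}),\qquad \phi(x)=\big(\iota_0(\psi_t(x))\big)_{0\le t\le T}.
\]
The map $\phi$ is smooth, because the spatial derivatives of a smooth flow on a closed manifold have moments of all orders, uniformly on $[0,T]\times\hM$ \cite{Ku}. We have $|\phi(x)-\phi(y)|^2=\int_0^TP^{(2)}_t\Delta(x,y)\,dt$. The backward Kolmogorov equation then yields
\begin{equation}\label{Q}
\mathcal Q[\phi]=P_T^{(2)}\Delta-\Delta\le-\tfrac12\Delta\qquad\text{on }M\times M .
\end{equation}

\Step{2}{Reduction to finite dimension} Let $\mathrm{pr}_m$ be the projection onto the first $m$ vectors of an orthonormal basis of $\mathcal K$. The map $\phi_m=(\mathrm{pr}_m\phi,\iota_0/m)$ is an embedding of $\hM$ into a Euclidean space. The derivatives of $\phi$ have compact range, so $\phi_m\to(\phi,0)$ in $C^3$.

Now $\mathcal Q[\phi]$ is quadratic in the increments of $\phi$, $A_i\phi$ and $\mathcal A\phi$, and each of these increments is bounded by $C\|\phi\|_{C^3}\Delta^{1/2}$. Consequently
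\[
|\mathcal Q[\phi_m]-\mathcal Q[\phi]|\le C\|\phi_m-(\phi,0)\|_{C^3}\,\Delta .
\]
Set $\iota=\phi_m$ with $m$ large. By \eqref{Q}, and since $\iota$ is Lipschitz, there is $\alpha>0$ such that
\[
\mathcal Q[\iota](x,y)\le-\tfrac14\Delta(x,y)\le-\alpha|\iota(x)-\iota(y)|^2,\qquad x,y\in M .
\]
This is exactly $(HC)$ on $\iota(M)$ for the coefficients defined on $\iota(\hM)$ by
\[
B\circ\iota=\mathcal A\iota,\qquad\Sigma\circ\iota=\sqrt{2\varepsilon}\,(A_1\iota,\dots,A_q\iota).
\]
We extend them to $\R^d$ by Lemma~\ref{le ext}.

\Step{3}{Conclusion} By It\^o's formula, $\iota(\psi_t(x))$ solves \eqref{sde} for every $x\in M$. It converges in law to $\hmu$, so $S\subset\iota(M)$. Conversely, take $x$ with $\iota(x)\in S$. By Proposition~\ref{pr flow}$(a)$, controlled trajectories from $x$ enter the connected interior of $M$ at once, and can then be steered to any interior point. By the support theorem, the law of $\psi_1(x)$ has support $M$. Since $S$ is closed and invariant, $S=\iota(M)$.

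If $M$ is closed, $\mathcal A$ is elliptic, so its invariant law has a smooth positive density. By Moser's theorem \cite{Mos}, any two probability measures of this kind are exchanged by a diffeomorphism of $M$. It remains to compose $\iota$ with this diffeomorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th top}]
Claim i) is Proposition~\ref{pr obstruction}. For ii), we need a Morse function without critical points of index $1$ or $2$.

Let first $n\ge6$. We use the following form of Smale's handle elimination, due to Wall \cite{Wa}: \emph{if $(V;\partial_-V,\partial_+V)$ is a compact connected smooth cobordism of dimension $n$ and the pair $(V,\partial_-V)$ is $r$-connected, with $r\le n-4$, then $V$ is obtained from $\partial_-V\times[0,1]$ by attaching handles of index greater than $r$.} Let $V$ be $M$ minus a small open ball, with $\partial_-V=\Sp^{n-1}$ and $\partial_+V=\partial M$. Both $V$ and $\partial_-V$ are $2$-connected, so the theorem applies with $r=2$. Thus $M$ consists of one $0$-handle and handles of index at least $3$. The associated Morse function is as required.

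Let now $M$ be closed with $n\le5$. If $n=0$, take $B(x)=-x$ and $\Sigma=0$. No closed manifold of dimension $1$ or $2$ is $2$-connected. For $3\le n\le5$, Poincar\'e duality shows that $M$ is a homotopy sphere. It is diffeomorphic to $\Sp^n$ when $n=3$, by Perelman's theorem \cite{MT}, and when $n=5$ \cite[\S9]{Mi}. The height function, whose indices are $0$ and $n$, is then as required.
\end{proof}

\begin{Remark}\label{re sphere}
$(a)$ For spheres there is an explicit example, the classical gradient Brownian flow. On $\Sp^n\subset\R^{n+1}$, take $B(x)=-\frac n2x$ and $\Sigma(x)=I-xx^\top$. Then
\[
\|\Sigma(x)-\Sigma(y)\|_F^2=(1+(x|y))\,|x-y|^2\le2|x-y|^2,
\]
so $(HC)$ holds on $\Sp^n$ with $\alpha=n-2$ when $n\ge3$. By Lemma~\ref{le ext} and Proposition~\ref{pr obstruction}, the uniform law on $\Sp^n$ is invariant for a diffusion in $\R^{n+1}$ satisfying $(HL)$ and $(HC)$ if and only if $n\ge3$.

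$(b)$ Proposition~\ref{pr flow} and Wall's theorem give a converse to the obstructions of \cite{ER} for other moments too. For an integer $p\ge1$, every closed $p$-connected manifold of dimension at least $p+4$ carries an elliptic stochastic flow satisfying \eqref{stable}.
\end{Remark}

\section{An integer dimension}\label{se dim}

In this section $W$ is a two-sided Brownian motion and $H=L^2(\R;\R^q)$. For $h\in H$, we write $W(h)$ for the Wiener integral and $W+h$ for the path $W+\int_0^\cdot h$. We follow \cite{Nu} for the spaces $\D^{1,r}$. The derivative of an $\R^d$-valued functional $F$ is seen as a random linear map $DF:H\to\R^d$. Its rank is that of the Malliavin matrix $DF\,DF^*$.

Let $W'$ be an independent copy of $W$, and consider the usual Gaussian rotation $W^\theta=W\cos\theta+W'\sin\theta$. Given $\mathbf h=(h_1,\dots,h_k)\in H^k$, put $h_z=\sum_iz_ih_i$ and
\begin{equation}\label{field}
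u(z,\theta)=F(W^\theta+h_z),\qquad(z,\theta)\in\R^k\times\R .
\end{equation}
Moving $z$ sweeps out a random $k$-dimensional surface. We will show that, if $\rk DF\le k$, moving $\theta$ does not move this surface, and deduce that only countably many surfaces occur. This takes three Lemmas. The first is proved in the appendix.

\begin{Lemma}\label{le slice}
Let $F\in\D^{1,r}$, $r\ge2$. Almost surely:
\begin{enumerate}[(a)]
\item $u\in W^{1,r}_{loc}(\R^{k+1})$, and for a.e.\ $(z,\theta)$ the columns of $\nabla u(z,\theta)$ lie in the range of $DF(W^\theta+h_z)$;
\item $u(\cdot,0)\in W^{1,r}_{loc}(\R^k)$ and $\partial_{z_i}u(z,0)=DF(W+h_z)h_i$ for a.e.\ $z$.
\end{enumerate}
If $r>k+1$, then $u$ has a continuous modification.
\end{Lemma}

Let $\Pi:\R^d\to\R^k$ be a coordinate projection and let $Q,O$ be open balls of $\R^k$. With a continuous map $v\in W^{1,p}_{loc}(\R^k;\R^d)$, $p>k$, we associate the signed measure on $\R^d$
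\[
m_v(E)=\int_Q\mathbf 1_{E\cap\Pi^{-1}(O)}(v(z))\,\det\nabla(\Pi v)(z)\,dz .
\]
Such a map is differentiable a.e., and almost all of $\R^k$ is covered by countably many sets on which it is Lipschitz \cite[Chapter 6]{EG}. Hence $|m_v|$ is carried by a countably $k$-rectifiable set.

We call $v$ \emph{admissible} if $\Pi v(\partial Q)\cap\overline O=\emptyset$. In that case the degree formula, which passes from smooth maps to $v$ by mollification, reads
\begin{equation}\label{degree}
m_v(\R^d)=\deg(\Pi v,Q,O)\,\operatorname{vol}(O).
\end{equation}
The second Lemma is a version of the homotopy formula for currents \cite[4.1.9]{Fe}.

\begin{Lemma}\label{le homotopy}
Let $p>k$ and $r\ge2$ be finite, with $k/p+1/r\le1$. Let $w:\R^k\times\R\to\R^d$ be continuous, with $\partial_zw\in L^p_{loc}$, $\partial_\theta w\in L^r_{loc}$ and $\rk\nabla w\le k$ a.e. Assume that $w(\cdot,0)$ and $w(\cdot,\theta_1)$ are in $W^{1,p}_{loc}$, and that $\Pi w(\partial Q\times[0,\theta_1])\cap\overline O=\emptyset$. Then $m_{w(\cdot,0)}=m_{w(\cdot,\theta_1)}$.
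\end{Lemma}

\begin{proof}
Take $g\in C_c^\infty(\Pi^{-1}(O))$ and the $k$-form $\varpi=g\,d\Pi_1\wedge\dots\wedge d\Pi_k$. Let $\tilde w$ be the mollification of $w$ at scale $s$ in $z$ and $s'$ in $\theta$. For small $s$ and $s'$, $\tilde w^*\varpi$ vanishes on $\partial Q\times[0,\theta_1]$. Stokes' formula gives
\[
\int_Q\tilde w(\cdot,\theta_1)^*\varpi-\int_Q\tilde w(\cdot,0)^*\varpi=\pm\int_{Q\times[0,\theta_1]}\tilde w^*d\varpi .
\]
The last integrand is a sum of $(k+1)$-minors of $\nabla\tilde w$, multiplied by continuous functions of $\tilde w$. Each minor has $k$ columns converging in $L^p$ and one converging in $L^r$. By H\"older's inequality it converges in $L^1$ to a $(k+1)$-minor of $\nabla w$, which is zero.

On the left, let first $s'\to0$, using the continuity of $w$, and then $s\to0$, using the regularity of the two slices. The limit is $\int g\,dm_{w(\cdot,\theta_1)}-\int g\,dm_{w(\cdot,0)}$.
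\end{proof}

\begin{Lemma}\label{le atoms}
Let $Y=Y(W)$ take its values in a Polish space, and let $\Omega_0$ be an event. If $\P(\Omega_0\cap\{Y(W^\theta)\ne Y(W)\})\to0$ as $\theta\downarrow0$, then a.s.\ on $\Omega_0$, $Y$ is one of the countably many atoms of its law.
\end{Lemma}

\begin{proof}
Let $E$ be the complement of the set of atoms, and fix $\theta\in(0,\pi/2)$. Given $\eta>0$, split $E$ into Borel sets $E_i$ with $\P(Y\in E_i)\le\eta$. Nelson's hypercontractivity inequality \cite{Ne} states that $\E[G(W)G(W^\theta)]\le\|G\|_{1+\cos\theta}^2$. Applied to $G=\mathbf 1_{E_i}(Y)$, it gives
\[
\P\big(Y(W^\theta)=Y(W)\in E\big)\le\sum_i\P(Y\in E_i)^{\frac2{1+\cos\theta}}\le\eta^{\frac{1-\cos\theta}{1+\cos\theta}} .
\]
The left-hand side is thus zero. Hence $\P(\Omega_0\cap\{Y\in E\})\le\P(\Omega_0\cap\{Y(W^\theta)\ne Y(W)\})$, and we let $\theta\downarrow0$.
\end{proof}

Under $(HC)$ the stationary solution may have few moments. We therefore state the constant rank theorem under the following condition on $F$, for a given $k\ge1$.

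\begin{itemize}
\item[$(HR)$] There are finite $p>k$ and $r\ge2$, with $k/p+1/r\le1$, and a countable set $H_0\subset H$ such that: $F\in\D^{1,r}$; a.s.\ $DF(H_0)$ spans the range of $DF$; and for every $\mathbf h\in H_0^k$ the field \eqref{field} has a continuous modification with $\partial_zu\in L^p_{loc}(\R^{k+1})$ a.s.
\end{itemize}
By Lemma~\ref{le slice}, $(HR)$ holds for every $F\in\D^{1,p}$ with $p>k+1$.

\begin{Proposition}\label{pr rank}
Let $1\le k\le d$. Assume that $F$ satisfies $(HR)$ and that $\rk DF\le k$ a.s. Then the measure $\P(F\in\cdot\,,\ \rk DF=k)$ is carried by a countably $k$-rectifiable set, and is absolutely continuous with respect to $\mathcal H^k$.
\end{Proposition}

\begin{proof}
\Step{1}{Countably many surfaces} Fix $\mathbf h\in H_0^k$, a projection $\Pi$, and balls $Q,O$ with rational centres and radii. Let $u$ be the continuous modification of \eqref{field} and $v=u(\cdot,0)$. By Lemma~\ref{le slice}$(a)$ and the Cameron--Martin theorem, a.s.\ $\rk\nabla u\le k$ a.e. By Fubini's theorem, a.s.\ $u(\cdot,\theta)\in W^{1,p}_{loc}$ for a.e.\ $\theta$. The law of $u(\cdot,\theta)$ does not depend on $\theta$, so this holds a.s.\ for each fixed $\theta$.

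Set $Y(W)=m_v$. We see it as an element of $\R^{\mathbb N}$, through its integrals against a countable dense family of test functions. Then $Y(W^\theta)=m_{u(\cdot,\theta)}$ a.s. Let $\Omega_0$ be the event that $v$ is admissible. By continuity, the events
\[
\Omega_\theta=\{\Pi u(\partial Q\times[0,\theta])\cap\overline O=\emptyset\}
\]
increase to $\Omega_0$ as $\theta\downarrow0$. By Lemma~\ref{le homotopy}, $Y(W^\theta)=Y(W)$ a.s.\ on $\Omega_\theta$. Lemma~\ref{le atoms} now shows that, a.s.\ on $\Omega_0$, $m_v$ belongs to a deterministic countable family of measures, each carried by a countably $k$-rectifiable set.

There are countably many choices of $(\mathbf h,\Pi,Q,O)$. We thus obtain one deterministic countably $k$-rectifiable set $R$ such that, almost surely and for all these choices,
\begin{equation}\label{carried}
v\text{ is admissible}\quad\Longrightarrow\quad|m_v|(\R^d\setminus R)=0 .
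\end{equation}

\Step{2}{Regular points are mapped into $R$} Fix $\mathbf h$, $\Pi$ and an outcome for which \eqref{carried} holds. Put $J=\det\nabla(\Pi v)$. We claim that $v(z)\in R$ for a.e.\ $z$ such that $J(z)\ne0$.

If not, there is a point $z_0$ at which $\Pi v$ is differentiable with invertible differential $\Lambda$, which is a Lebesgue point of $\mathbf 1_R(v)|J|$, and such that $v(z_0)\notin R$. Let $c>0$ satisfy $|\Lambda e|\ge4c|e|$ for all $e$, and put $y_0=\Pi v(z_0)$. For small $\rho$, choose rational balls with
\[
\mathcal B(z_0,\rho)\subset Q\subset\mathcal B(z_0,2\rho),\qquad\mathcal B(y_0,c\rho)\subset O\subset\mathcal B(y_0,2c\rho).
\]
On $\partial Q$ we have $|\Pi v(z)-y_0-\Lambda(z-z_0)|\le c\rho$. So $v$ is admissible, and the linear homotopy to the affine map shows that the degree is $\pm1$. By \eqref{degree} and \eqref{carried},
\[
\operatorname{vol}\mathcal B(y_0,c\rho)\le|m_v(\R^d)|=|m_v(R)|\le\int_{\mathcal B(z_0,2\rho)}\mathbf 1_R(v)\,|J|\,dz=o(\rho^k),
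\]
a contradiction.

\Step{3}{Conclusion} By Step 2, Lemma~\ref{le slice}$(b)$ and Fubini's theorem, there is $z$ such that the implication
\[
\det(\Pi DFh_1,\dots,\Pi DFh_k)\ne0\quad\Longrightarrow\quad F\in R
\]
holds a.s.\ at $W+h_z$. By the Cameron--Martin theorem it holds a.s.\ at $W$. On $\{\rk DF=k\}$, one of these countably many determinants is nonzero. Hence $F\in R$ a.s.\ on this event.

Finally, let $\mathcal H^k(E)=0$. Each $\Pi(E)$ is then Lebesgue negligible. The Bouleau--Hirsch criterion \cite{BH} says that, for an $\R^k$-valued $G\in\D^{1,2}$, the measure $\P(G\in\cdot\,,\rk DG=k)$ is absolutely continuous. Applying it to $G=\Pi F$ for each $\Pi$ gives $\P(F\in E,\ \rk DF=k)=0$.
\end{proof}

It remains to check that this applies to the stationary solution $(X_t)_{t\in\R}$ of \eqref{sde}. It is constructed in the appendix, and $X_t$ is a fixed functional of the increments of $W$ before time $t$.

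\begin{Proposition}\label{pr stat}
Assume $(HL)$ and $(HC)$. Then $X_0\in\D^{1,2}$ and $\rk DX_0$ is a.s.\ equal to a constant $k$. If $k\ge1$, then $X_0$ satisfies $(HR)$.
\end{Proposition}

\begin{proof}
\Step{1}{Differentiability} Let $X^\theta_t=X_t(W^\theta)$. The trace of the quadratic variation of $X-X^\theta$ has density
\[
\|\Sigma(X_t)-\Sigma(X^\theta_t)\|_F^2+2(1-\cos\theta)\big(\Sigma(X_t)\,|\,\Sigma(X^\theta_t)\big)_F .
\]
Since $\E|X_t-X^\theta_t|^2$ does not depend on $t$, It\^o's formula and $(HC)$ give
\begin{equation}\label{rot}
\E|X_0-X^\theta_0|^2\le2(1-\cos\theta)\,\kappa,\qquad\kappa=\alpha^{-1}\textstyle\int\|\Sigma\|_F^2\,d\hmu .
\end{equation}
If $X_0=\sum_mF_m$ is the chaos expansion, the left-hand side equals $2\sum_m(1-\cos^m\theta)\|F_m\|_2^2$. Dividing by $1-\cos\theta$ and letting $\theta\to0$, we get $\sum_mm\|F_m\|_2^2\le\kappa$. Thus $X_0\in\D^{1,2}$.

\Step{2}{The rank is constant} Let $\Sigma_0=B$ and let $\Sigma_1,\dots,\Sigma_q$ be the columns of $\Sigma$. By the Lipschitz chain rule \cite[Proposition 1.2.4]{Nu}, $D[\Sigma_i(X_t)]=G^i_t\,DX_t$ for uniformly bounded random matrices $G^i_t$. We may take $G^i_t$ to vanish on the orthogonal complement of the range of $DX_t$. This determines it, and makes it a measurable adapted process.

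Let $h\in H$ be supported in $(-\infty,0]$. Differentiating \eqref{sde} on $[0,t]$ shows that $Z_t=DX_t\,h$ solves
\[
dZ_t=G^0_tZ_t\,dt+\sum_{i\ge1}G^i_tZ_t\,dW^i_t .
\]
The fundamental matrix of this linear equation is invertible and does not depend on $h$. Letting $h$ range over a countable dense set, we find that $\rk DX_t\ge\rk DX_0$ a.s. Both sides have the same law, so they are a.s.\ equal. The time shift of the increments of $W$ is ergodic, hence the rank is constant.

\Step{3}{Condition $(HR)$} Take $r=2$ and $p=2k$. Let $H_0$ be a countable dense subset of $L^2((-\infty,0];\R^q)$ made of bounded compactly supported functions. Fix $\mathbf h\in H_0^k$, supported in $[-\tau,0]$. Let $\Phi(x,z,\theta)$ be the value at time $0$ of the solution of
\[
d\xi_t=\big(B(\xi_t)+\Sigma(\xi_t)h_z(t)\big)dt+\Sigma(\xi_t)\,dW^\theta_t,\qquad\xi_{-\tau}=x .
\]
By $(HL)$, the Burkholder--Davis--Gundy inequality and Gronwall's lemma, $\Phi$ is locally Lipschitz from $\R^{d+k+1}$ to $L^m(\P)$ for every finite $m$. By Kolmogorov's criterion it has a continuous modification. By \eqref{rot}, so has $\gamma(\theta)=X^\theta_{-\tau}$, which is independent of $\Phi$.

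Girsanov's theorem and pathwise uniqueness show that $\Phi(\gamma(\theta),z,\theta)$ is a modification of $X_0(W^\theta+h_z)$, and it is continuous. Lemma~\ref{le fatou}, applied conditionally on $\gamma$, shows that its derivatives in $z$ are in $L^{2k}_{loc}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th dim}]
Claim i) is contained in Proposition~\ref{pr stat}. If $k=0$, then $DX_0=0$ and $\hmu$ is a Dirac mass. If $k\ge1$, Proposition~\ref{pr rank} applies to $F=X_0$. Property \eqref{density} holds for every finite measure which is absolutely continuous with respect to $\mathcal H^k$ on a countably $k$-rectifiable set \cite[Theorem 2.83]{AFP}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{le basic}}

It\^o's formula for $e^{\alpha t}|X^x_t-X^y_t|^2$ and $(HC)$ give \eqref{contr}. Take a two-sided $W$, and let $X^{(m)}$ be the solution started from $0$ at time $-m$. By \eqref{contr}, $\|X^{(m+1)}_t-X^{(m)}_t\|_2\le Ce^{-\alpha(t+m)/2}$ for $t\ge-m$. Hence $X^{(m)}_t$ converges in $L^2$ to a stationary solution $X_t$, whose law $\hmu$ is invariant. By \eqref{contr} again, $\|X^x_t-X_t\|_2\to0$ for every $x$. This gives the convergence in law, and therefore uniqueness.

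Since $\int\P(X^x_t\in S)\,\hmu(dx)=1$, there is a countable dense set of points $x\in S$ for which a.s.\ $X^x_t\in S$ at all rational times. The last claim follows because $S$ is closed and $(t,x)\mapsto X^x_t$ is continuous. \qed

\subsection{Proof of Lemma \ref{le slice}}

Let first $F=\varphi(W(e_1),\dots,W(e_m))$ be smooth and cylindrical. Then $u$ is smooth and, coordinate by coordinate,
\[
\partial_{z_i}u=DF(W^\theta+h_z)\,h_i,\qquad\partial_\theta u=W^{\theta+\pi/2}\big(DF(W^\theta+h_z)\big).
\]
The Brownian motion $W^{\theta+\pi/2}$ is independent of $W^\theta$, and the last Wiener integral is taken conditionally on $W^\theta$. Given $W^\theta$, the vector $\partial_\theta u$ is thus centred Gaussian, with covariance the Malliavin matrix at $W^\theta+h_z$.

Put $\mathcal E(z,\theta)=\exp(-W^\theta(h_z)-|h_z|^2/2)$. The Cameron--Martin formula gives
\[
\E\big[\mathcal E(z,\theta)\,(|u|^r+|\nabla u|^r)(z,\theta)\big]\le C\,\|F\|^r_{\D^{1,r}},
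\]
with $C$ independent of $F$ and $(z,\theta)$. The field $\mathcal E$ is continuous and positive.

For a general $F$, take cylindrical $F_l\to F$ in $\D^{1,r}$, with associated fields $u_l$. By the last bound, along a subsequence and almost surely, $u_l\to u$ in $W^{1,r}_{loc}(\R^{k+1})$ and $u_l(\cdot,0)\to u(\cdot,0)$ in $W^{1,r}_{loc}(\R^k)$. For each $(z,\theta)$, the two expressions for the derivatives converge in probability, so they remain valid for $u$. A centred Gaussian vector lies in the range of its covariance, which proves $(a)$ and $(b)$.

If $r>k+1$, the convergence of $u_l$ is locally uniform by Morrey's inequality, and the limit is a continuous modification of $u$. \qed

\end{document}
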